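# Limits of Time-Resolved Particle Beam Metrology with Nonuniform Secondary Electron Yield

Claude

*Autonomous unpublished manuscript*

**Abstract.** Time-resolved (TR) measurement mitigates source shot noise in particle beam microscopy. When every incident ion encounters the same secondary electron (SE) yield $\mu$, it multiplies the high-dose Fisher information by $(\mu+1)(1-\mu e^{-\mu})$. Here, the yield encountered by each ion is drawn from an unknown distribution on a known band $[\mu-w,\mu+w]$, with $0<w<\mu$. Assuming a Poisson source of known dose $\lambda$ and ideal SE counting, we study the largest factor by which the mean-squared error in the mean yield can be reduced uniformly over these distributions. For every fixed band, however narrow, this factor tends to 1 as $\lambda\to\infty$. Time resolution is then worth only $\lambda^{o(1)}$ ions, and we determine the logarithm of this number asymptotically. For fixed $\mu$ and $w=\lambda^{-\alpha}$ with $0<\alpha<1/2$, the limiting factor is an explicit staircase, determined away from its jumps at $\alpha=1/4,1/6,\ldots$. Estimators that use only the event count and the SE total lose their entire advantage past the first jump, whereas reweighted counts attain every step. The same staircase governs error exponents for detecting small contrasts. Finally, for $\mu\to\infty$ with $1/\mu\le w=o(\mu)$, the transition from full mitigation to none occurs at dose $(2\mu/w)^{2e\mu}e^{o(\mu)}$.

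## I. Introduction

Scanning electron and helium ion microscopes direct charged particles at one spot of a sample at a time and collect the secondary electrons (SEs) that are released. Quantitative imaging seeks the SE yield, the mean number of SEs detected per incident particle. We call the incident particles ions. Their number is random, and this source shot noise exceeds the noise of SE emission when the yield exceeds 1. Since dose damages the sample, it is preferable to remove this noise by inference than by averaging.

Time-resolved (TR) measurement does so by recording SE bursts individually [2], [3]. Agarwal, Peng, and Goyal [1] quantified its benefit for feature detection, refined the estimators, and showed that the benefit survives imperfect SE detection. Dose reduction was later demonstrated experimentally [4]. These works assign a single Poisson distribution to the SE count of an ion. Choudhary, Agarwal, and Goyal [5] observed that a beam of nonzero width produces a Poisson *mixture*. They computed the TR gain for mixtures of two known yields.

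In this paper, we ask how much of the gain can be guaranteed when only the range of yields within the spot is known. The difficulty comes from ions that release no SEs. A single Poisson distribution fixes their proportion, which is why the visible bursts reveal whether unusually many ions arrived. In an unknown mixture, a small change of the mixing distribution can imitate an excess of ions. We determine the doses at which this imitation succeeds.

Several ideas come from statistics. That a rich mixture model can leave no first-order improvement over an empirical mean goes back to Tierney and Lambert [6]. Inferring an unseen class from a zero-truncated Poisson mixture is studied in [7]. Our use of Chebyshev weights and moment matching follows Wu and Yang [8]. Ali [9] uses the same Chebyshev extremal quantity to obtain sharp logarithmic rates for latent proportions. Scales of the form $\lambda^{-1/(2K)}$ are familiar from finite mixtures [10]. Unlike in the unseen-class problem, the expected population size $\lambda$ is known here, and the question concerns the constant in an error of order $1/\lambda$.

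### A. Contributions

With the yields in $[\mu-w,\mu+w]$, known dose, and ideal SE counting, we prove the following worst-case results.

- *A hierarchy of information limits.* For fixed $\mu$ and $w\to0$, the Fisher information of [1], [3] is the first of an explicit sequence of limits. The sequence gives exact constants for small-contrast error exponents (Theorem 1) and for minimax estimation (Theorem 2), away from the transitions between its members.
- *Improved estimators.* Reweighted event counts attain each limit. When $w\to0$ and $\lambda w^4\to\infty$, no function of the event count and the SE total has any asymptotic gain (Theorem 3). This covers every implementable SE-count estimator in [1], [3].
- *Disappearance of the gain.* For a fixed band and $\lambda\to\infty$, the best estimator is worth $\exp\{(2\operatorname{arccosh}(\mu/w)+o(1))\log\lambda/\log\log\lambda\}$ additional ions (Theorem 4).
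- *A critical dose.* For $\mu\to\infty$ with $1/\mu\le w=o(\mu)$, deterministic-beam accuracy is attainable up to dose $(2\mu/w)^{2e\mu}$ and no gain remains beyond it, up to factors $e^{o(\mu)}$ in the dose (Theorem 5).

### B. Outline

Section II gives the model and the constructions used throughout. Sections III and IV treat detection and estimation for narrow bands. Section V proves a finite-dose converse and applies it to fixed bands and to high yields. Section VI concludes.

## II. Abstract Model with Nonuniform SE Yield

### A. Time-Resolved Measurement Model

The number of incident ions is $M\sim\mathrm{Poisson}(\lambda)$, with $\lambda$ known. Independently for each ion, a local yield $\Theta_i$ is drawn from a distribution $G$, and $X_i\sim\mathrm{Poisson}(\Theta_i)$ SEs are detected. We know only that $G$ belongs to the set $\mathcal G$ of distributions on
$$[a,b]=[\mu-w,\mu+w],\qquad 0<a<b.$$
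The quantity to be measured is the mean yield $\eta(G)=\int z\,dG(z)$.

Write $P_z(x)=e^{-z}z^x/x!$, with $P_0$ the point mass at zero. For a finite signed measure $\nu$, let $P_\nu=\int P_z\,d\nu(z)$, and let $\|\nu\|$ be the total mass of $|\nu|$. Expectations under $P_z$ and $P_G$ are denoted $\mathrm E_z$ and $\mathrm E_G$.

As in [1], the TR measurement consists of the positive SE counts $\widetilde X_1,\ldots,\widetilde X_{\widetilde M}$ and their times. The numbers of events with $x=1,2,\ldots$ SEs are sufficient. They are independent Poisson variables with means $\lambda P_G(x)$.

### B. Gain over the Conventional Estimator

Let $Y=\sum_i\widetilde X_i$. The conventional estimator $Y/\lambda$ is unbiased, with mean-squared error (MSE) $v(G)/\lambda$, where $v(G)=\mathrm E_G[X^2]$. Define the *guaranteed gain*
$$\Gamma(\lambda;a,b)=\sup_{\widehat\eta}\ \inf_{G\in\mathcal G}\ \frac{v(G)}{\lambda\,\mathrm{MSE}_G(\widehat\eta)}\ \ge 1. \tag{1}$$
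The supremum is over all estimators based on the TR measurement, biased or not. An estimator with gain $\gamma$ is, for every $G$, as accurate as the conventional estimator at dose $\gamma\lambda$. Thus $\lambda(\Gamma-1)$ is the number of ions that the best estimator is worth.

### C. Weighted Event Counts

Let $q$ have polynomial growth, with $q(0)=1$. For a constant $c$, consider
$$\widehat M=\sum_{i=1}^{\widetilde M}\bigl(1-q(\widetilde X_i)\bigr),\qquad \widehat\eta=c+\frac{Y-c\widehat M}{\lambda}. \tag{2}$$
The function $h(x)=x-c+cq(x)$ vanishes at zero, so $\widehat\eta=c+\lambda^{-1}\sum_{i=1}^M h(X_i)$. The mean and variance of a compound Poisson sum give
$$\lambda\,\mathrm{MSE}_G(\widehat\eta)=\mathrm E_G\bigl[(X-c+cq(X))^2\bigr]+\lambda c^2\bigl(\mathrm E_G[q]\bigr)^2. \tag{3}$$

For a polynomial $f$, let $f^\flat$ be obtained by replacing each $z^j$ with $x(x-1)\cdots(x-j+1)$. Then $\mathrm E_z[f^\flat]=f(z)$ and $f^\flat(0)=f(0)$.

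If $h$ has polynomial growth and $F(z)=\mathrm E_z[h]$, Parseval's identity for the Poisson–Charlier polynomials [11, §2.81] reads
$$\mathrm E_\theta[h^2]=\sum_{k\ge0}\frac{\theta^k}{k!}F^{(k)}(\theta)^2,\qquad\theta>0. \tag{4}$$
For compactly supported $\nu$ on $[0,\infty)$, we also have
$$\sum_{x\ge0}\frac{P_\nu(x)^2}{P_\theta(x)}=\sum_{k\ge0}\frac{1}{k!\,\theta^k}\Bigl(\int(z-\theta)^k\,d\nu(z)\Bigr)^2. \tag{5}$$
This follows by integrating $\sum_xP_z(x)P_{z'}(x)/P_\theta(x)=e^{(z-\theta)(z'-\theta)/\theta}$ in $z$ and $z'$.

### D. Fisher Information

For a smooth family $G_s$, the TR measurement has Fisher information
$$\mathcal I(s)=\lambda\sum_{x\ge1}\frac{(\partial_sP_{G_s}(x))^2}{P_{G_s}(x)}.$$
Let $s$ range over an interval of length $L$. Let a bar denote averaging under the squared-cosine prior that vanishes at its endpoints. With $\eta'=\partial_s\eta(G_s)$, the van Trees inequality [12] states that every estimator satisfies
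$$\overline{\mathrm{MSE}}\ \ge\ \frac{(\overline{\eta'})^2}{\overline{\mathcal I}+4\pi^2/L^2}. \tag{6}$$
We apply it only to finite mixtures whose atoms and weights are smooth in $s$.

### E. Chebyshev Constructions

For $n\ge1$, let $C_n(z)$ be the degree-$n$ Chebyshev polynomial of the first kind evaluated at $(\mu-z)/w$. On $[a,b]$, $|C_n|\le1$ and $|C_n'|\le n^2/w$. At the origin,
$$A_n:=C_n(0)=\frac{\kappa^n+\kappa^{-n}}2,\qquad \kappa=\frac{\mu+\sqrt{\mu^2-w^2}}{w}=\frac{\sqrt b+\sqrt a}{\sqrt b-\sqrt a}. \tag{7}$$

The first construction makes $\widehat M$ nearly unbiased throughout the band.

**Lemma 1.** *Let $q_n=(C_n/A_n)^\flat$. Then $q_n(0)=1$, and for $\theta\in[a,b]$,*
$$|\mathrm E_\theta[q_n]|\le\frac1{A_n},\qquad |\mathrm E_\theta[Xq_n]|\le\frac{\theta(1+n^2/w)}{A_n},$$
$$\mathrm E_\theta[q_n^2]\le Q_n:=n!\,(b/a^2)^n\,e^{4w\sqrt{n/b}}.$$

*Proof.* Put $f=C_n/A_n$. The first two bounds follow from $\mathrm E_\theta[q_n]=f(\theta)$ and $\mathrm E_\theta[Xq_n]=\theta(f(\theta)+f'(\theta))$.

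Since $f(0)=1$ and all $n$ roots of $f$ lie in $[a,b]$,
$$\frac{|f^{(k)}(\theta)|}{k!}\le a^{-n}\binom nk(2w)^{n-k}.$$
Insert this in (4), set $j=n-k$, and use $k!\binom nk^2\le n!\,n^j/(j!)^2$. This gives
$$\mathrm E_\theta[q_n^2]\le n!\,(b/a^2)^n\sum_{j\ge0}\frac{(4nw^2/b)^j}{(j!)^2}\le Q_n.\qquad\blacksquare$$

The second construction is a signed mixture of yields in the band that imitates zero yield. It has total mass 1 but is nearly invisible to the detector.

**Lemma 2.** *There is a finitely supported signed measure $\nu_n$ on $[a,b]$ with $\|\nu_n\|=A_n$ such that $\int f\,d\nu_n=f(0)$ for all polynomials of degree at most $n$. For $\theta\in[a,b]$ and $k>n$,*
$$\Bigl|\int(z-\theta)^kd\nu_n\Bigr|\le\sum_{i=0}^n\binom ki(2w)^{k-i}b^i\le(b+2w)^k. \tag{8}$$
*If $n\ge y:=(b+2w)^2/a$, then every $H\in\mathcal G$ satisfies*
$$\sum_{x\ge1}\frac{P_{\nu_n}(x)^2}{P_H(x)}\le B_n:=4\Bigl(\frac{ey}{n}\Bigr)^n. \tag{9}$$

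*Proof.* Take the nodes $z_i=\mu-w\cos(i\pi/n)$, $0\le i\le n$. Give $z_i$ the Lagrange weight $\prod_{j\ne i}z_j/(z_j-z_i)$. Then $\int f\,d\nu_n$ is the value at zero of the polynomial interpolating $f$ at the nodes. The $i$th weight has sign $(-1)^i=C_n(z_i)$, so $\|\nu_n\|=C_n(0)$.

In Newton's form of the interpolant of $(z-\theta)^k$, the $i$th divided difference has magnitude at most $\binom ki(2w)^{k-i}$. At zero it is multiplied by a product of magnitude at most $b^i$. This proves (8).

The measure $\nu_n-\delta_0$ annihilates polynomials of degree at most $n$, and $P_{\nu_n-\delta_0}(x)=P_{\nu_n}(x)$ for $x\ge1$. By (5) and (8),
$$\sum_{x\ge1}\frac{P_{\nu_n}(x)^2}{P_\theta(x)}\le4\sum_{k>n}\frac{y^k}{k!}\le4\Bigl(\frac yn\Bigr)^n\sum_{k\ge0}\frac{n^k}{k!}=B_n.$$
Jensen's inequality gives $1/P_H\le\int P_\theta^{-1}dH(\theta)$, and (9) follows. $\blacksquare$

### F. Narrow-Band Constructions

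For $K\ge1$, define
$$S_K=\sum_{k>K}\frac{\mu^k}{k!},\qquad \beta=\frac{\mu}{1+S_K},\qquad V_K=\mu+\frac{\mu^2}{1+S_K}. \tag{10}$$
The sequence $V_K$ is strictly increasing. It starts from the TR limit of [1], [3], since $1/V_1=1/\mu-e^{-\mu}$. It converges to the conventional value $\mu(1+\mu)$.

With $f_K(z)=\sum_{k=0}^K(\mu-z)^k/k!$, let
$$h_K(x)=x-\beta S_K+\beta\bigl(e^\mu\mathbf 1_{\{x=0\}}-f_K^\flat(x)\bigr). \tag{11}$$
Note that $h_K(0)=0$.

**Lemma 3.** *Fix $\mu$, $K$, and $\varepsilon\in(0,1)$, and let $w\to0$.*

*(i) Uniformly over $G\in\mathcal G$,*
$$\mathrm E_G[h_K]=\eta(G)-\beta S_K+O(w^{K+1}),\qquad \mathrm E_G[h_K^2]\to V_K.$$

*(ii) There is a family $G_s=G_0+s\Delta$ in $\mathcal G$, defined for $|s|\le s_0$ with $1/s_0=O(w^{-K})$, such that*
$$\eta(G_s)=\mu+sV_K,\qquad P_{G_s}\ge(1-\varepsilon)P_\mu,\qquad J:=\sum_{x\ge1}\frac{P_\Delta(x)^2}{P_\mu(x)}\to V_K.$$

*Proof.* (i) From (11),
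$$\mathrm E_z[h_K]=z-\beta S_K+\beta\sum_{k>K}\frac{(\mu-z)^k}{k!},$$
which gives the mean. Since $\mu-\beta S_K=\beta$, identity (4) gives $\mathrm E_\mu[h_K^2]=\beta^2+\mu+\beta^2S_K=V_K$. The second claim follows because $\mathrm E_z[h_K^2]$ is continuous in $z$.

(ii) Set
$$\Delta=\frac\mu w(\delta_b-\delta_\mu)+\beta(\delta_\mu-\nu_K).$$
By (7), $\|\Delta\|=O(w^{-K})$. The moments $m_k=\int(z-\mu)^kd\Delta$ satisfy $m_0=0$ and $m_1=\mu+\beta\mu=V_K$. For $2\le k\le K$, $m_k\to-\beta(-\mu)^k$. For $k>K$, (8) gives $m_k\to0$. It also gives $|m_k|\le C^k$ with $C$ independent of $w$, so limits can be taken term by term in the series below.

Put $U=\sum_{k=1}^K\mu^k/k!$, so that $1+U+S_K=e^\mu$. Then
$$P_\Delta(0)=e^{-\mu}\sum_k\frac{(-1)^km_k}{k!}\to-e^{-\mu}(\mu+\beta U)=-\beta.$$
Removing the $x=0$ term from (5) gives
$$J\to\mu+2\beta\mu+\beta^2U-\beta^2e^\mu=\mu+\beta\mu=V_K.$$

Finally, let $H$ be the average of $|\Delta|/\|\Delta\|$ and its reflection about $\mu$. Take $G_0=(1-\varepsilon)\delta_\mu+\varepsilon H$ and $s_0=\varepsilon/(2\|\Delta\|)$. Then $\eta(G_0)=\mu$, and $\varepsilon H+s\Delta\ge0$ for $|s|\le s_0$. $\blacksquare$

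## III. Feature Detection with Nonuniform Yield

### A. A Composite Hypothesis Test

Following [1], we model a feature as a change in mean yield. For a contrast $0<d\le w$, we test $\eta(G)=\mu$ against $\eta(G)=\mu+d$, with $G\in\mathcal G$ otherwise unknown.

Fix a false alarm level in $(0,1)$, to be met under every null distribution. Let $\mathrm P_{\rm MD}(\lambda)$ be the smallest achievable worst-case probability of missed detection. The error exponent per unit dose is
$$\mathcal E(d,w)=\limsup_{\lambda\to\infty}-\frac1\lambda\log\mathrm P_{\rm MD}(\lambda).$$

### B. Error Exponents

**Theorem 1.** *Fix $\mu>0$ and $K\ge1$. If $w\to0$, $d/w^K\to0$, and $d/w^{K+1}\to\infty$, then*
$$\mathcal E(d,w)=(1+o(1))\frac{d^2}{2V_K}.$$
*For every fixed $w\in(0,\mu)$,*
$$\limsup_{d\to0}\frac{\mathcal E(d,w)}{d^2}\le\frac1{2\mu(1+\mu)}.$$

*Proof.* For the upper bound, take $G_0$ and $G_s$ from Lemma 3(ii) with $s=d/V_K$. This is allowed because $d=o(w^K)$. By Stein's lemma [13], the best exponent for this pair is the Kullback–Leibler divergence between unit-dose measurements. With $p=P_{G_0}$ and $p'=P_{G_s}$, this divergence is
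$$\sum_{x\ge1}\Bigl(p\log\frac p{p'}-p+p'\Bigr)\le\sum_{x\ge1}\frac{(p-p')^2}{2\min(p,p')}\le\frac{s^2J}{2(1-\varepsilon)}.$$
Let $w\to0$ and then $\varepsilon\to0$.

For the lower bound, let $g(x)=h_K(x)\mathbf 1_{\{x\le\log(1/w)\}}$. Poisson tails decay faster than any exponential, so this truncation changes the first two moments by less than any power of $w$. Hence, uniformly over $\mathcal G$,
$$\mathrm E_G[g]=\eta(G)-\beta S_K+o(d),\qquad \mathrm E_G[g^2]\to V_K.$$
Also $d\sup|g|=O(d\log^K(1/w))\to0$.

Fix $\varepsilon<1/2$, and declare a feature when
$$\beta S_K+\frac1\lambda\sum_ig(\widetilde X_i)\ge\mu+\varepsilon d.$$
For each sufficiently small $w$, Chebyshev's inequality shows that the false alarm probability vanishes uniformly as $\lambda\to\infty$. A miss requires the sum to fall at least $\lambda t$ below its mean, where $t=(1-2\varepsilon)d$. For $u>0$, the Chernoff bound on this event is
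$$\exp\bigl\{-\lambda\bigl(ut-\mathrm E_G[e^{-ug}-1+ug]\bigr)\bigr\}.$$
Take $u=t/V_K$. Since $u\sup|g|\to0$, the exponent per unit dose is $(1+o(1))t^2/(2V_K)$. Letting $\varepsilon\to0$ proves the first claim.

For fixed $w$, shrinking the band can only increase the exponent. Apply the first claim with half-width $d^{1/(K+1/2)}$, and then let $K\to\infty$. $\blacksquare$

The case $K=1$ is the small-contrast form of the TR exponent in [1]. The bound for fixed $w$ is the small-contrast form of the *conventional* high-dose asymptote there.

## IV. SE Yield Estimation in a Narrow Band

### A. Estimation from Weighted Event Counts

Define
$$\widehat\eta_K=\beta S_K+\frac1\lambda\sum_{i=1}^{\widetilde M}h_K(\widetilde X_i). \tag{12}$$
This has the form (2). Each event is weighted by a polynomial of degree $K$ in its SE count.

**Theorem 2.** *Fix $\mu>0$ and $K\ge1$. If $w\to0$, $\lambda w^{2K}\to\infty$, and $\lambda w^{2K+2}\to0$, then*
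$$\lambda\inf_{\widehat\eta}\sup_{G\in\mathcal G}\mathrm{MSE}_G(\widehat\eta)\to V_K,\qquad \Gamma\to\frac{\mu(1+\mu)}{V_K}.$$
*Both limits are attained by $\widehat\eta_K$.*

*Proof.* By Lemma 3(i), uniformly over $\mathcal G$,
$$\lambda\,\mathrm{MSE}_G(\widehat\eta_K)=\mathrm E_G[h_K^2]+O(\lambda w^{2K+2})\to V_K.$$
Conversely, the family in Lemma 3(ii) has $\eta'=V_K$ and $\mathcal I\le\lambda J/(1-\varepsilon)$. By (6), every estimator satisfies
$$\lambda\sup_G\mathrm{MSE}_G\ge\frac{V_K^2}{J/(1-\varepsilon)+\pi^2/(\lambda s_0^2)}\to(1-\varepsilon)V_K.$$
Let $\varepsilon\to0$. The limit of $\Gamma$ follows because $v(G)\to\mu(1+\mu)$ uniformly. $\blacksquare$

For $w=\lambda^{-\alpha}$, step $K$ occupies $1/(2K+2)<\alpha<1/(2K)$. The gain of [1], [3] is the top step, $1/4<\alpha<1/2$. Some step heights are given below.

| $K$ | 1 | 2 | 3 | 4 | 6 | 8 | 10 | 12 |
|---|---|---|---|---|---|---|---|---|
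| $\mu=2$ | 2.19 | 1.89 | 1.52 | 1.23 | 1.02 | 1.00 | 1.00 | 1.00 |
| $\mu=4$ | 4.63 | 4.57 | 4.44 | 4.21 | 3.19 | 1.76 | 1.12 | 1.01 |

On these steps, it suffices to know that $\mu$ lies in a fixed interval $[\mu_-,\mu_+]\subset(0,\infty)$. Compute the conventional estimate from a fraction $\varepsilon$ of the dwell time and clip it to this interval. Before clipping, its $2j$th central moment is $O(\lambda^{-j})$ for every $j$. It is therefore within $2w$ of $\mu$ except with probability $o(1/\lambda)$. Use it in place of $\mu$ in (12) on the remaining data, and clip the result to $[0,2\mu_+]$. The proof of Lemma 3(i), with half-width $3w$, gives $\limsup\lambda\,\mathrm{MSE}\le V_K/(1-\varepsilon)$.

### B. Estimation from the Event Count and SE Total

For a uniform spot, $(\widetilde M,Y)$ is sufficient. The quotient mode, Lambert quotient mode, maximum likelihood, and conditional expectation estimators of [1], [3] are all functions of this pair. In the absence of pile-up, the estimator of [4] is a randomized function of it. No such estimator can follow the staircase past its top step.

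**Theorem 3.** *Fix $\mu>0$, and let $w\to0$ with $\lambda w^4\to\infty$. If the supremum in (1) is restricted to possibly randomized functions of $(\widetilde M,Y)$, it tends to 1.*

*Proof.* Averaging out the randomization cannot increase the MSE, so we may omit it. Let $H$ be uniform on $\{a,\mu,b\}$. Choose a signed measure $\Delta$ on these points with
$$\int d\Delta=0,\qquad\int z\,d\Delta=\mu+\mu^2,\qquad\int e^{-z}d\Delta=-\mu.$$
On the three points,
$$e^{\mu-z}=1-\frac{\sinh w}{w}(z-\mu)+\frac{\cosh w-1}{w^2}(z-\mu)^2.$$
The conditions therefore determine $\int(z-\mu)^2d\Delta=O(1)$, and hence determine $\Delta$, with $\|\Delta\|=O(w^{-2})$. Thus, for each fixed $t\in\mathbb R$, $G_t=H+t\Delta/\sqrt\lambda$ eventually lies in $\mathcal G$.

Let $Z$ be $(\widetilde M,Y)$ centered at its mean under $H$ and divided by $\sqrt\lambda$. Under $G_t$, its covariance tends to the nonsingular matrix
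$$\Sigma=\begin{pmatrix}1-e^{-\mu}&\mu\\ \mu&\mu+\mu^2\end{pmatrix}.$$
Its mean is exactly $t\sigma$, where $\sigma$ is the second column of $\Sigma$.

The characteristic function of $(\widetilde M,Y)$ is
$$\exp\Bigl\{\lambda\sum_{x\ge1}P_{G_t}(x)\bigl(e^{i(\omega_1+x\omega_2)}-1\bigr)\Bigr\}.$$
Third moments of $X$ are bounded, so the characteristic function of $Z$ converges to that of $\mathcal N(t\sigma,\Sigma)$. The vectors $(1,1)$ and $(1,2)$ generate $\mathbb Z^2$. The terms $x=1,2$ therefore bound the modulus of the display by $e^{-c\lambda|\omega|^2}$ on $[-\pi,\pi]^2$, for some $c>0$. Fourier inversion and dominated convergence give
$$\lambda\,\mathrm P_t(Z=\zeta)-\varphi_\Sigma(\zeta-t\sigma)\to0$$
uniformly over the lattice containing the values of $Z$. Here $\varphi_\Sigma$ is the $\mathcal N(0,\Sigma)$ density.

Under $H$, the log-likelihood ratio of $t$ against $0$ is consequently $tZ_2-t^2\Sigma_{22}/2+o_P(1)$. The experiment is locally asymptotically normal with information $\Sigma_{22}$. Also $\sqrt\lambda(\eta(G_t)-\mu)=t\Sigma_{22}$.

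For such an experiment, the local asymptotic minimax theorem [14, Thm. 3.11.5] bounds the limiting worst-case squared error below by the squared slope of the target divided by the information. Hence
$$\liminf\ \lambda\sup_G\mathrm{MSE}_G\ge\Sigma_{22}=\mu(1+\mu).$$
The conventional estimator attains this value. $\blacksquare$

For example, take $\mu=4$ and $w=\lambda^{-1/5}$. No function of $(\widetilde M,Y)$ has limiting gain above 1, whereas $\widehat\eta_2$ has the optimal limiting gain of about 4.57.

## V. SE Yield Estimation at High Dose

### A. A Finite-Dose Converse

If the event rates were $\lambda e^{sx}P_H(x)$, then $Y$ would be sufficient for $s$ and the conventional estimator would be efficient. These rates come from a Poisson mixture, but one whose total mass differs from 1, so they correspond to a different dose. We correct the mass with the nearly invisible measure $\nu_n$.

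**Proposition 1.** *Let $A_n$, $B_n$, and $y$ be defined from $[a,b]$ as in Section II-E. Suppose that $n\ge y$, $0<a_0\le a-1/(4A_n)$, and $B_n\le a_0^2/(32b^2)$. Then, for every $\lambda>0$,*
$$\Gamma(\lambda;a_0,b)-1\le\frac{32b^2}{a_0^2}\Bigl(B_n+\frac{8\pi^2A_n^2}{\lambda}\Bigr). \tag{13}$$

*Proof.* Let $H=|\nu_n|/A_n$ and $L=1/(4bA_n)$. For $s\in[-L,0]$, put $u=e^s-1$ and
$$\phi(u)=\int e^{uz}dH-1,\qquad \psi(u)=\int e^{uz}d\nu_n,\qquad r=\frac{\phi(u)}{\psi(u)}.$$
On $[a,b]$, $|e^{uz}-1|\le1/(4A_n)$. Since $\int d\nu_n=1$ and $\int z\,d\nu_n=0$,
$$|\phi|\le\frac1{4A_n},\qquad|\phi'|\le b,\qquad|\psi-1|\le\frac14,\qquad|\psi'|\le\frac b4.$$
Hence $|r|\le1/(3A_n)$ and $|dr/ds|\le2b$. In particular, $H-r\nu_n\ge H/2$.

Let $G_s$ be the image of the measure $e^{uz}(H-r\nu_n)(dz)$ under $z\mapsto ze^s$. It is nonnegative, has mass $1+\phi-r\psi=1$, and is supported in $[ae^{-L},b]\subset[a_0,b]$. Since $e^{uz}P_{ze^s}(x)=e^{sx}P_z(x)$,
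$$P_{G_s}(x)=e^{sx}\bigl(P_H(x)-rP_{\nu_n}(x)\bigr).$$
Therefore $\partial_s\log P_{G_s}(x)=x+\xi_s(x)$, where
$$\xi_s=-\frac{dr}{ds}\,\frac{P_{\nu_n}}{P_H-rP_{\nu_n}}.$$
Using $e^{sx}\le1$ and (9),
$$\Xi(s):=\sum_{x\ge1}\xi_s(x)^2P_{G_s}(x)\le8b^2B_n\le\frac{a_0^2}4\le\frac{v(G_s)}4.$$

Write $v=v(G_s)$. We have $\eta'=v+\sum_{x\ge1}x\,\xi_s(x)P_{G_s}(x)$, so the Cauchy–Schwarz inequality gives $\eta'\ge v/2$. Expanding the square in the Fisher information gives
$$\mathcal I/\lambda=2\eta'-v+\Xi.$$

Suppose that an estimator satisfies $\lambda\,\mathrm{MSE}\le v/\gamma$ along this family. Then
$$\begin{aligned}
\gamma&\overset{(a)}\le\frac{\bar v\,\bigl(2\overline{\eta'}-\bar v+\bar\Xi+4\pi^2/(\lambda L^2)\bigr)}{(\overline{\eta'})^2}\\
&\overset{(b)}\le1+\frac{\bar v}{(\overline{\eta'})^2}\Bigl(\bar\Xi+\frac{4\pi^2}{\lambda L^2}\Bigr)\\
&\overset{(c)}\le1+\frac4{a_0^2}\Bigl(8b^2B_n+\frac{64\pi^2b^2A_n^2}\lambda\Bigr),
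\end{aligned}$$
where (a) is (6); (b) uses $\bar v(2\overline{\eta'}-\bar v)\le(\overline{\eta'})^2$; and (c) uses $\overline{\eta'}\ge\bar v/2$ and $\bar v\ge a_0^2$. $\blacksquare$

### B. Fixed Bands

**Theorem 4.** *Fix $0<a<b$, and let $\kappa=(\sqrt b+\sqrt a)/(\sqrt b-\sqrt a)$. As $\lambda\to\infty$,*
$$\lambda\bigl(\Gamma(\lambda;a,b)-1\bigr)=\exp\Bigl\{\bigl(2\log\kappa+o(1)\bigr)\frac{\log\lambda}{\log\log\lambda}\Bigr\}.$$
*In particular, $\Gamma(\lambda;a,b)\to1$.*

*Proof.* Let $\ell=\log\lambda/\log\log\lambda$, and fix $\varepsilon\in(0,1)$.

For the lower bound, use (2) with $q=q_n$ and $n=\lfloor(1-\varepsilon)\ell\rfloor$. For large $n$, Lemma 1 gives $\mathrm E_G[X(1-q_n)]\ge a/2$. Expanding (3) yields
$$\lambda\,\mathrm{MSE}_G\le v(G)-ca+c^2W,\qquad W=2+2Q_n+\lambda/A_n^2.$$
Choose $c=a/(2W)$. Since $v(G)\le b+b^2$,
$$\Gamma-1\ge\frac{a^2}{4(b+b^2)W}.$$
Here $Q_n=\lambda^{1-\varepsilon+o(1)}$ and $A_n=\lambda^{o(1)}$, so $W\sim\lambda/A_n^2$. Thus $\lambda(\Gamma-1)$ is at least a positive constant times $\kappa^{2n}$.

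For the upper bound, fix $a'\in(a,b)$. Apply Proposition 1 to $[a',b]$ with $a_0=a$ and $n=\lceil(1+\varepsilon)\ell\rceil$. Its hypotheses hold for large $\lambda$, and $B_n=\lambda^{-1-\varepsilon+o(1)}$. Hence $\lambda(\Gamma-1)=O((\kappa')^{2n})$, where $\kappa'$ is the constant (7) for $[a',b]$.

Take logarithms and divide by $\ell$. Letting $\lambda\to\infty$, and then $\varepsilon\to0$ and $a'\downarrow a$, completes the proof. $\blacksquare$

The loss is due entirely to the ions that release no SEs. If $M$ were observed, the unbiased estimator $a+(Y-aM)/\lambda$ would have $\lambda\,\mathrm{MSE}_G\le v(G)-a^2$ at every dose. Hiding an expected fraction of at most $e^{-a}$ of the ions removes this whole advantage in the high-dose limit.

### C. High SE Yield

At high yield, that limit is approached only at very large doses. Define
$$\lambda_{\rm c}=(2\mu/w)^{2e\mu}.$$

**Theorem 5.** *Let $\mu\to\infty$ with $1/\mu\le w=o(\mu)$, and fix $\varepsilon>0$.*

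*(i) If $\lambda\le\lambda_{\rm c}e^{-\varepsilon\mu}$, an estimator of the form (2) has*
$$\sup_{G\in\mathcal G}\mathrm{MSE}_G\le(1+o(1))\frac{\mu+w^2}\lambda.$$
*Consequently, $\Gamma\ge(1-o(1))\,\mu^2/(\mu+w^2)\to\infty$.*

*(ii) If $\lambda\ge\lambda_{\rm c}e^{\varepsilon\mu}$, then $\Gamma\to1$.*

*Proof.* Put $\ell=\log(2\mu/w)$ and $\rho=w+\log\mu$. The assumptions give $\ell\to\infty$ and $\rho\ell=o(\mu)$. Thus $R=\sqrt{\rho\mu/\ell}$ satisfies $\rho=o(R)$ and $R\ell=o(\mu)$. Since $\log\kappa=\ell+o(1)$, any $n=e\mu+O(R)$ has
$$A_n^2=\lambda_{\rm c}\,e^{o(\mu)}. \tag{14}$$

(i) Take $n=\lfloor e\mu-R\rfloor$. By Stirling's formula,
$$\log Q_n=n\log\frac n{e\mu}+O(\rho)=-(1+o(1))R,$$
so $\mu^2Q_n\to0$. Use (2) with $q=q_n$ and $c=\mu$. Since $\mathrm E_G[(X-\mu)^2]\le b+w^2$, (3) and Lemma 1 give
$$\lambda\,\mathrm{MSE}_G\le\Bigl(\sqrt{b+w^2}+\mu\sqrt{Q_n}\Bigr)^2+\frac{\lambda\mu^2}{A_n^2}.$$
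The last term vanishes by (14). The bound on $\Gamma$ follows from $v(G)\ge a^2$.

(ii) Take $n=\lceil e\mu+R\rceil$, and apply Proposition 1 to $[a+w/\mu,\,b]$ with $a_0=a$. For this band, $A_n\ge A_1\ge\mu/w$, so the condition on $a_0$ holds. Its value of $\log\kappa$ is still $\ell+o(1)$, so (14) holds. Moreover, $y=\mu+O(w)$, so eventually $n\ge y$, and
$$\log B_n=-n\log\frac n{e\mu}+O(\rho)=-(1+o(1))R.$$
Since $b/a\to1$, the condition on $B_n$ eventually holds, and both terms in (13) vanish. $\blacksquare$

The bound in (i) is asymptotically the worst-case MSE of the sample mean with exactly $\lambda$ incident ions. Source shot noise is therefore removed to first order below the critical dose. The weights matter here. With $c=\mu$ and the plain count $\widehat M=\widetilde M$, the bias of (2) is at least $\mu e^{-b}$, which cancels the gain by dose $e^{2\mu+o(\mu)}$.

## VI. Conclusion

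When the SE yield varies in an unknown way within the beam spot, the guaranteed benefit of time resolution depends on the dose. For narrow bands it descends through the values $\mu(1+\mu)/V_K$, and for every fixed band it eventually disappears. Past the first step, retaining any of it requires more than the event count and the SE total. Polynomial weighting of the individual events attains each step, and at high yield it attains the critical dose up to a factor $e^{o(\mu)}$.

The lower bounds on MSE and the upper bounds on error exponents also apply to the saturated, noisy, and overlapping pulses of [1], since those observations can be simulated from the ideal record. The achievability results assume ideal SE counts, and their counterparts under pulse-height noise remain to be found. All of the limits are worst-case over the band and do not exclude larger gains for particular mixing distributions. We have not determined the constants at the jumps of the staircase, or the critical dose when $w/\mu$ stays bounded away from zero.
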